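# Stochastically-Descending Unrolled Networks Converge Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadou, NaderiAlizadeh, and Ribeiro proved that an unrolled optimizer trained with descending constraints visits a region around a stationary point. The size of this region is set by a generalization error, so it is positive for every finite training set. We remove this error floor for smooth, nondegenerate problems when each layer injects Gaussian noise proportional to the gradient at its input. Every network that meets the constraints on the training set then converges to a stationary point, almost surely and exponentially fast, on every problem within a fixed radius of that set. The radius does not depend on the depth or the sample size, and the layers need not share weights. The result covers nonconvex objectives when the layers fix stationary points, and analytic architectures when the stationary point is unique. Finitely many samples therefore give a limiting error of exactly zero, which persists under small distribution shifts. Two case studies show that the conclusion fails without noise and that the radius has the right order in a natural scaling.

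## I. Introduction

Algorithm unrolling turns the iterations of a solver into the layers of a trainable network [1]. The trained network is often much faster than the solver, but training can destroy the solver's convergence. To restore it, Hadou, NaderiAlizadeh, and Ribeiro [2] require each layer to shrink the average gradient norm by a factor $1-\epsilon$. For an $M$-Lipschitz objective $f$, their main theorem states that

$$
\lim_{l\to\infty}\mathbb E\Big[\min_{k\le l}\|\nabla f(y_k;x)\|\Big]\le \frac1\epsilon\Big(\zeta(N,\delta)+\frac{\delta M}{1-\delta}\Big), \tag{1}
$$

where $\zeta(N,\delta)$ bounds the generalization error of the constraints on $N$ samples at confidence $1-\delta$. Floors of the same form appear for federated learning [3] and, most recently, for transformers [4]. The extension to constrained problems [5] also starts from approximate feasibility on the population.

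Approximate feasibility alone cannot give a floor below $\zeta/\epsilon$. To see this, take the scalar Huber function, for which $|f'(y)|=\min\{|y|,M\}$, and the layer $y_l=(1-\epsilon)|f'(y_{l-1})|+\zeta$ with $\zeta\le\epsilon M$. Each constraint is violated by at most $\zeta$, and $|f'(y_l)|\to\zeta/\epsilon$. Exact convergence thus calls for more structure and a different argument.

Earlier work obtains exact convergence by tying the network to a classical method. This can be done through a safeguard [6], a parameterization that is convergent by design [7], or a penalty that drives the late layers toward gradient descent [8]. Statistical analyses avoid such ties. They bound the performance after a fixed number of steps [9] or the probability of convergence [10], and they leave a positive failure probability on unseen problems at each finite sample size.

In this paper, we show that the constraints of [2] give exact convergence once they are combined with gradient-proportional noise, a device used in the experiments of [2]. We compare the law of the trajectory on a new problem with its law on a nearby training problem. At distance $t$, the change of measure costs a factor $e^{O(t^2)}$ per layer, however small the gradient has become. The constraints gain a factor $1-\epsilon$ per layer. For small $t$ the gain wins at every depth.

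The ingredients have precedents. Changing a Gaussian measure step by step underlies Rényi differential privacy [11] and randomized smoothing [12], [13]. In control, multiplicative noise is known to confer robustness on linear systems [14], and exponential moment stability is known to survive small proportional perturbations [15]. Those control results assume stability from every initial state, whereas our constraints concern a single initial distribution and layers that vary arbitrarily with depth. Our contributions are the following:

- We prove that descent transfers between problems, with a radius that is independent of depth (Section III-A).
- We deduce almost sure exponential convergence of the last iterate, and replace the right side of (1) by zero for finite $N$ (Section III-B). No uniform generalization bound is assumed.
- We show that the floor stays at zero under small out-of-distribution (OOD) shifts (Section III-C).
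- We give a bound of order $1/N$, up to logarithms, for samples too small to cover the problem class (Section III-D).
- We show that the noise cannot be dropped and that the radius cannot be enlarged in general (Sections IV and V).

## II. Problem Formulation

Let $f(\cdot;x):\mathbb R^d\to\mathbb R$ be differentiable objectives indexed by a compact set $\mathcal X\subset\mathbb R^n$. Write $g(y;x)=\|\nabla f(y;x)\|$ and $\rho=1-\epsilon$, with $\epsilon\in(0,1)$. A layer with weights $w\in\mathcal W$ is a map $\phi(y;x,w)=y+v(y;x,w)$. A network $W=(w_l)_{l\le L}$ of depth $L\le\infty$ starts from $y_0\sim\mathcal N(\bar y,\sigma_0^2I)$ and generates

$$
y_l=\phi(y_{l-1};x,w_l)+\sigma\big(g(y_{l-1};x)+s\rho^{l-1}\big)\xi_l . \tag{2}
$$

Here $\sigma,\sigma_0>0$, $s\ge0$, and the $\xi_l$ are independent standard Gaussian vectors. The noise has one part proportional to the gradient and an optional part that follows a decreasing schedule. We write $g_l=g(y_l;x)$ and let $\mathbb E_x$ denote expectation over $y_0$ and the noise on problem $x$.

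The training set $S=\{x_1,\dots,x_N\}$ is drawn i.i.d. from a distribution $D$, and $\widehat{\mathbb E}=\frac1N\sum_i\mathbb E_{x_i}$. We call $W$ *feasible* if it meets the empirical descending constraints of [2],

$$
\widehat{\mathbb E}\,[\,g_l-\rho\, g_{l-1}\,]\le0,\qquad 1\le l\le L. \tag{CI}
$$

Our results hold for all feasible networks simultaneously, so the training loss and training algorithm play no role. With $G=\widehat{\mathbb E}g_0$, feasibility and $g\ge0$ give

$$
\mathbb E_{x_i}g_l\le NG\rho^l\qquad\text{for all } i\le N,\ l\le L. \tag{3}
$$

**Remark II.1.** The same recursion (2) is used in training and execution. The analysis in [2] also treats a single process, but allows it to be noiseless, and the networks of [2] are deployed without noise. Our guarantees require the noise to remain on. In (CI), only the problem instances are sampled; the expectation over the initialization and noise is exact.

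## III. Exactly Convergent Unrolled Optimizers

### A. Transfer of Descent

We denote the Jacobian with respect to $y$ by $\mathrm D$.

**Assumption III.1.** There is $B\ge1$ such that $F=\nabla f$ and every $F=v(\cdot;\cdot,w)$ satisfy, for all $y,y',x,x'$,

$$
\begin{aligned}
\|F(y;x)\|&\le B(1+g(y;x)), & \|F(y;x)-F(y;x')\|&\le B\|x-x'\|(1+g(y;x)),\\
\|\mathrm DF(y;x)\|&\le B, & \|\mathrm DF(y;x)-\mathrm DF(y';x')\|&\le B(\|y-y'\|+\|x-x'\|).
\end{aligned}
$$

**Assumption III.2.** There is $\mu\in(0,1]$ such that all singular values of $\nabla^2f(y;x)$ are at least $\mu$ whenever $g(y;x)\le\mu$.

Assumption III.1 allows quadratic as well as Lipschitz objectives. Assumption III.2 is a form of the strong Morse condition [16], and it permits many minima and saddle points. Neither assumption makes any layer a contraction or a descent step.

Define the *defect* of a layer by

$$
b(w)=\sup\{\|v(z;x,w)\|:\ x\in\mathcal X,\ \nabla f(z;x)=0\}.
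$$

We call a network *anchored* if all its layers have zero defect. This is a fixed-point requirement of the kind advocated in [17], and it holds for any learned preconditioner $v=-\Pi(y,x;w)\nabla f(y;x)$.

Let $K=K(B,\mu)$ be the constant of Lemma A.1 below, and set

$$
\kappa=300K^2(d+\sigma^{-2}),\qquad r=\sqrt{\frac{\epsilon}{2\kappa}},\qquad C_0=2e^{1/\sigma_0^2}. \tag{4}
$$

**Lemma III.1.** *Under Assumptions III.1 and III.2, let $x,x'\in\mathcal X$ and $t=\|x-x'\|\le r$. For every network, every $l\le L$, and every $\eta>0$,*

$$
\Big(\mathbb E_{x'}\big[\sqrt{g_l}\;\mathbf 1\{\min_{k<l}g_k\ge\eta\}\big]\Big)^2\le C_0\exp\Big(\kappa t^2l+\frac{\kappa}{\eta^2}\sum_{k\le l}b(w_k)^2\Big)\,\mathbb E_xg_l. \tag{5}
$$

*If the network is anchored, then $(\mathbb E_{x'}\sqrt{g_l})^2\le C_0e^{\kappa t^2l}\,\mathbb E_xg_l$.*

*Proof.* See Appendix A. ∎

### B. Convergence Guarantees

For $t\le r$ we have $\rho e^{\kappa t^2}\le e^{-\epsilon/2}$, so the decay in (3) outweighs the cost of the transfer.

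**Theorem III.1.** *Under Assumptions III.1 and III.2, let $W$ be anchored and feasible. For every $x\in\mathcal X$ with $t=\operatorname{dist}(x,S)\le r$,*

$$
\big(\mathbb E_x\sqrt{g_l}\big)^2\le C_0NG\,\big(\rho e^{\kappa t^2}\big)^l\le C_0NG\,e^{-\epsilon l/2},\qquad l\le L. \tag{6}
$$

*If $L=\infty$, then almost surely $y_l$ converges to a stationary point of $f(\cdot;x)$, and $\limsup_l g_l^{1/l}\le(1-\epsilon)e^{\kappa t^2}$.*

*Proof.* See Appendix B. ∎

For an $M$-Lipschitz objective, (6) gives $\mathbb E_xg_l\le\sqrt{C_0MNG}\,e^{-\epsilon l/4}$, with no additive term.

Many unrolled layers are not anchored. If the architecture is analytic, the constraints force the defects to vanish on all of $\mathcal X$ as the depth grows, and anchoring is no longer needed.

**Assumption III.3.** The set $\mathcal W\subset\mathbb R^p$ is compact, $D$ has a Lebesgue density, and each $f(\cdot;x)$ has exactly one stationary point $y^*(x)$. The map $\beta(x,w)=v(y^*(x);x,w)$ extends real-analytically to $\mathcal U\times\mathbb R^p$ for some connected open set $\mathcal U\supset\mathcal X$.

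By the implicit function theorem, the last condition holds if $f$ and $v$ are analytic and $f(\cdot;x)$ is strongly convex for $x\in\mathcal U$. This includes layers built from tanh, softplus, or GELU units.

**Theorem III.2.** *Under Assumptions III.1–III.3, let $s>0$ and $N\ge p+1$. With probability one over $S$, the following holds. For every feasible network of infinite depth and every $x\in\mathcal X$ with $\operatorname{dist}(x,S)\le r$, there is $\bar q<1$ such that*

$$
\limsup_{l\to\infty}\|y_l-y^*(x)\|^{1/l}\le\bar q\qquad\text{a.s.}
$$

*Proof.* See Appendix C. ∎

Here $p$ counts the parameters of a single layer, although the network has infinitely many. The rate $\bar q$ involves a Łojasiewicz exponent and is not explicit.

To compare with (1), partition $\mathcal X$ into $J$ Borel cells of diameter at most $r/2$. One can take $J\le(1+8\operatorname{diam}(\mathcal X)/r)^n$. Let $\pi_0$ be the smallest positive $D$-mass of a cell.

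**Corollary III.1 (Zero floor).** *Assume the hypotheses of Theorem III.1 with $L=\infty$, or those of Theorem III.2. If $N\ge\pi_0^{-1}\ln(J/\delta)$, then with probability at least $1-\delta$, every such network converges almost surely to a stationary point on every $x\in\operatorname{supp}D$. In particular,*

$$
\lim_{l\to\infty}\mathbb E_{x\sim D}\,\mathbb E_x\Big[\min_{k\le l}\|\nabla f(y_k;x)\|\Big]=0. \tag{7}
$$

*Without the condition $N\ge\pi_0^{-1}\ln(J/\delta)$, with probability at least $1-\delta$ convergence holds outside a set of $D$-mass at most $(J+\ln(1/\delta))/N$.*

*Proof.* See Appendix D. ∎

Equation (7) is (1) with a zero right side. Convergence of the whole trajectory is the stronger statement, since a noisy sequence can have a good best iterate by chance.

**Remark III.1 (Feasibility).** The noise is compatible with (CI) at infinite depth. Suppose $f$ is $\mu$-strongly convex and the layers include gradient steps of all sizes in $[0,1/B]$. Let $\epsilon\le\mu/(2B)$, $B\sigma\sqrt d\le\epsilon/2$, and $s\le G$. If $\widehat{\mathbb E}g_{l-1}=G\rho^{l-1}$, the noise changes $\widehat{\mathbb E}g_l$ by at most $\epsilon G\rho^{l-1}$. Step size $0$ then gives $\widehat{\mathbb E}g_l\ge G\rho^l$, and step size $1/B$ gives $\widehat{\mathbb E}g_l\le G\rho^l$. Some intermediate step size gives equality, and induction yields a feasible network.

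**Remark III.2 (Placement of the constraints).** Both theorems use feasibility only through (3). Suppose that, as in [2], the constraints are imposed on the layer outputs before noise is added. Then $\widehat{\mathbb E}g_l\le G\rho^l+B\sigma\sqrt d\,(\widehat{\mathbb E}g_{l-1}+s\rho^{l-1})$. When $B\sigma\sqrt d<\rho$, this implies (3) with a larger $G$.

### C. Robustness to Out-of-Distribution Shifts

In [2] and [4], a distribution shift raises the floor by a term linear in its size. Our theorems apply to individual problems, so small shifts leave the floor at zero. Let $\mathsf d_k$ be the Wasserstein distance of order $k\ge1$.

**Corollary III.2.** *On the event in the first part of Corollary III.1, let $D'$ be any distribution on $\mathcal X$. If $D'$ is supported within distance $r/2$ of $\operatorname{supp}D$, the network converges almost surely under $D'$. In general, it fails to converge with probability at most $(2\mathsf d_k(D,D')/r)^k$, for every $k\ge1$.*

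*Proof.* See Appendix D. ∎

### D. Sample Complexity in High Dimension

The number $J$ can be exponential in $n$. Applying the change of measure to the weights instead gives a bound that counts parameters. It needs none of Assumptions III.1–III.3.

**Theorem III.3.** *Suppose $g\le M$, the set $\mathcal W\subset\mathbb R^p$ lies in a ball of radius $R$, and*

$$
\|\phi(y;x,w)-\phi(y;x,w')\|\le B\|w-w'\|\,g(y;x).
$$

*Let $\Lambda=\ln(1+10BR/(\sigma\sqrt\epsilon))$. Put $\bar p=p$ if the layers share their weights, in which case $L=\infty$ is allowed, and $\bar p=pL$ otherwise. With probability at least $1-\delta$, every feasible network satisfies*

$$
\mathbb E_xg_l\le MN^{1/4}e^{-\epsilon l/8}\qquad\text{for all } l\le L,
$$

*for all $x$ outside a set of $D$-mass at most $(\bar p\Lambda+\ln(1/\delta))/N$. This set may depend on the network.*

*Proof.* See Appendix E. ∎

With shared weights, the left side of (1) is therefore at most $M(p\Lambda+\ln(1/\delta))/N$. Without sharing, apply the theorem to the first $L=\lceil10\epsilon^{-1}\ln N\rceil$ layers to get $M(1+pL\Lambda+\ln(1/\delta))/N$. In contrast, by the central limit theorem, $\zeta(N,\delta)$ cannot be $o(N^{-1/2})$ once any constraint function has positive variance.

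## IV. Case Study I: Learned Step Sizes Without Noise

We first show that the noise cannot be omitted. Let $f(y;x)=xy^2/2$, with $x$ uniform on $[1,3/2]$, and let $\phi(y;x,w)=(1-wx)y$ with $w\in[0,3]$. These layers are anchored, and Assumptions III.1–III.3 hold.

Set $\sigma=0$. Choose $w_l=1/x_l$ for $l\le N$ and $w_l=3$ afterwards. Each of the first $N$ layers multiplies the gradient norm by $|1-x/x_l|\le1/2$. After these layers, all training gradients are zero and remain zero. Hence (CI) holds at every depth for $\epsilon\le1/2$.

For $x\notin S$, however, $y_N\neq0$ almost surely, and each later layer multiplies $|y_l|$ by at least $2$. This feasible network diverges on every unseen problem, however large $N$ is.

## V. Case Study II: The Size of the Radius

We next show that the order of $r$ is correct when $d=1$ and $\sigma^2=\epsilon$. Let $f(y;x)=y^2/2$, $s=0$, and $\epsilon\le1/3$. Let $w$ range over the nonempty finite subsets of $\mathcal X$, and put

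$$
\phi(y;x,w)=\big(1-2\epsilon+\min\{3\epsilon,\operatorname{dist}(x,w)\}\big)\,y .
$$

These layers are anchored, and Assumptions III.1 and III.2 hold with $B=\mu=1$. By (4), $r\ge\epsilon/(30K)$, where $K$ is now an absolute constant.

Take $w_l=S$ for all $l$. On a training problem, each layer multiplies $\mathbb E_x g_l$ by

$$
\mathbb E|1-2\epsilon+\sqrt\epsilon\,\xi|\le\sqrt{(1-2\epsilon)^2+\epsilon}\le1-\epsilon,
$$

so the network is feasible. If $\operatorname{dist}(x,S)\ge3\epsilon$, then $\ln g_l$ is a random walk with drift $\mathbb E\ln|1+\epsilon+\sqrt\epsilon\,\xi|=\epsilon/2+o(\epsilon)$. For small $\epsilon$, the gradient therefore diverges almost surely.

The best possible radius in Theorem III.1 is thus of order $\epsilon$ here. For $D$ uniform on $[0,1]^n$ with $n$ fixed, (7) then requires $\Omega(\epsilon^{-n})$ samples. This matches Corollary III.1 up to a logarithm.

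## VI. Conclusions

With gradient-proportional noise, descending constraints on finitely many problems imply exact and exponential convergence on a neighborhood of those problems. This removes the floor in (1), both in distribution and under small shifts. The price is smoothness, nondegeneracy, anchored or analytic layers, and noise at execution time. We have not treated nonsmooth objectives, noiseless execution after noisy training, or the computational problem of finding a feasible network.

## Appendix A: Proof of Lemma III.1

We first build a change of variables that aligns the stationary points of two nearby problems. We then compare the two Gaussian recursions in the aligned coordinates.

**Lemma A.1.** *Under Assumptions III.1 and III.2, there is $K=K(B,\mu)\ge3B^2/\mu^2$ with the following property. If $t=\|x-x'\|$ and $\tau:=Kt\le1/24$, there is a $C^1$ diffeomorphism $h$ of $\mathbb R^d$ such that, for all $y$ and $w$,*

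(a) $\|h(y)-y\|\le\tau$ *and* $\|\mathrm Dh(y)-I\|\le\tau$;

(b) $|g(h(y);x')-g(y;x)|\le\tau g(y;x)$;

(c) $\|\phi(h(y);x',w)-h(\phi(y;x,w))\|\le\tau g(y;x)+Kb(w)$.

*Proof.* Here $C$ denotes constants that depend only on $B$ and $\mu$. Since $K$ is chosen last, we may assume that $t$ is as small as such constants require.

Put $\gamma=\mu^2/(4B)$ and $R_0=\mu/(2B)$. Suppose $g(y;x)\le\gamma$. The map $u\mapsto u-\nabla^2f(y;x)^{-1}\nabla f(u;x)$ is $\frac12$-Lipschitz on the closed ball of radius $R_0$ around $y$, and it moves $y$ by at most $g(y;x)/\mu\le R_0/2$. That ball therefore contains exactly one stationary point, which lies within $2g(y;x)/\mu$ of $y$.

Let $\mathcal Z$ be the set of stationary points of $f(\cdot;x)$. It follows that its points are more than $R_0$ apart, and that

$$
g(y;x)\ge\gamma\,\omega(y),\qquad\text{where }\ \omega(y)=\min\{1,\operatorname{dist}(y,\mathcal Z)\}. \tag{8}
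$$

For $z\in\mathcal Z$ we have $g(z;x')\le Bt\le\gamma$. Hence $f(\cdot;x')$ has a stationary point $z'$ with

$$
\|z'-z\|\le2Bt/\mu. \tag{9}
$$

With $\chi(u)=(1-\|u\|^2)_+^2$, define

$$
h(y)=y+\sum_{z\in\mathcal Z}\chi\big(2(y-z)/R_0\big)(z'-z).
$$

The summands have disjoint supports. Thus $h(z)=z'$, and both $\|h(y)-y\|$ and $\|\mathrm Dh-I\|$ are at most $Ct\le1/2$. In particular, $h$ is a diffeomorphism.

Let $F$ be either $\nabla f$ or $v$, and set $Q(y)=F(h(y);x')-F(y;x)$. Assumption III.1 gives $\|Q(y)\|\le Ct(1+g(y;x))$ and $\|\mathrm DQ\|\le Ct$. On $\mathcal Z$, we have $Q=0$ if $F=\nabla f$, and $\|Q\|\le2b(w)$ if $F=v$. When $\omega(y)=1$, use the bound on $\|Q\|$. Otherwise integrate $\mathrm DQ$ from the nearest point of $\mathcal Z$. In both cases (8) yields

$$
\|Q(y)\|\le Ct\,g(y;x)\ \text{ for }F=\nabla f,\qquad \|Q(y)\|\le Ct\,g(y;x)+2b(w)\ \text{ for }F=v.
$$

The same two cases show that

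$$
\|v(y;x,w)\|\le Cg(y;x)+b(w). \tag{10}
$$

Finally, write $v=v(y;x,w)$ and take $F=v$ in the definition of $Q$. Then

$$
\phi(h(y);x',w)-h(y+v)=Q(y)-[h(y+v)-h(y)-v],
$$

and the bracket has norm at most $Ct\|v\|$. Claims (a)–(c) follow for $K$ large enough. ∎

**Lemma A.2.** *Let $T:\mathbb R^d\to\mathbb R^d$ be $C^1$ with $\|\mathrm DT-I\|\le\lambda\le1/8$. For standard Gaussian $\xi$ and measurable $U\ge0$,*

$$
(\mathbb E\,U(\xi))^2\le e^{4\|T(0)\|^2+6d\lambda^2}\;\mathbb E\big[U(T(\xi))^2\big].
$$

*Proof.* Write $T=\mathrm{id}+\psi$ and $T_2=\mathrm{id}+2\psi$. Both maps are orientation-preserving diffeomorphisms. Let $\mathsf n$ be the standard Gaussian density. A change of variables and the Cauchy–Schwarz inequality give the claim with the constant

$$
\mathcal I=\int\frac{\mathsf n(T(\xi))^2}{\mathsf n(\xi)}\,(\det \mathrm DT(\xi))^2\,d\xi .
$$

Expanding the squares shows that $\mathsf n(T(\xi))^2/\mathsf n(\xi)=\mathsf n(T_2(\xi))e^{\|\psi(\xi)\|^2}$. With $A=\mathrm D\psi$,

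$$
\frac{(\det\mathrm DT)^2}{\det\mathrm DT_2}=\det\big(I+(I+2A)^{-1}A^2\big)\le e^{4d\lambda^2/3}.
$$

For $u=T_2(\xi)$ we have $\|\psi(\xi)\|\le\|T(0)\|+\lambda\|u\|+2\lambda\|\psi(\xi)\|$. Hence $\|\psi(\xi)\|^2\le4\|T(0)\|^2+4\lambda^2\|u\|^2$. Changing variables to $u$ gives

$$
\mathcal I\le e^{4\|T(0)\|^2+4d\lambda^2/3}(1-8\lambda^2)^{-d/2}\le e^{4\|T(0)\|^2+6d\lambda^2}.\qquad∎
$$

*Proof of Lemma III.1.* By (4), $t\le r$ implies $d\tau^2\le1/600$, so Lemma A.1 applies. Let $P_k$ and $P'_k$ be the transition operators of layer $k$ on problems $x$ and $x'$. We claim that if $U,U'\ge0$ satisfy $U'(h(y))^2\le c\,U(y)$ for all $y$, then

$$
(P'_kU')(h(y))^2\le c\,e^{\kappa(t^2+b(w_k)^2/\eta^2)}\,(P_kU)(y)\qquad\text{whenever } g(h(y);x')\ge\eta. \tag{11}
$$

If $b(w_k)=0$, we claim this for all $y$, with the factor $e^{\kappa t^2}$.

Write the next state from $y$ on problem $x$ as $u+a\xi$. Write the next state from $h(y)$ on problem $x'$ as $u'+a'\xi$. By (b), $|a'-a|\le\tau a$.

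If $a=0$, then $a'=0$ and both gradients vanish. This case arises only in the claim with $b(w_k)=0$. There (c) gives $u'=h(u)$, and the claim is immediate.

If $a>0$, put $T(\xi)=(h(u+a\xi)-u')/a'$. By (a) and (c),

$$
\|\mathrm DT-I\|\le\frac{2\tau}{1-\tau}\le3\tau\le\frac18,\qquad \|T(0)\|\le\frac{\tau}{(1-\tau)\sigma}+\frac{Kb(w_k)}{\sigma\eta},
$$

where the last term is absent if $b(w_k)=0$. The exponent in Lemma A.2 is thus at most

$$
\frac{9\tau^2}{\sigma^2}+54d\tau^2+\frac{8K^2b(w_k)^2}{\sigma^2\eta^2}\le\kappa\Big(t^2+\frac{b(w_k)^2}{\eta^2}\Big).
$$

Apply Lemma A.2 to $\xi\mapsto U'(u'+a'\xi)$. Since $u'+a'T(\xi)=h(u+a\xi)$, we obtain (11).

Now define $U_l=g(\cdot;x)$ and $U'_l=\sqrt{g(\cdot;x')}$, and recursively

$$
U_{k-1}=P_kU_k,\qquad U'_{k-1}=\mathbf 1\{g(\cdot;x')\ge\eta\}\,P'_kU'_k .
$$

In the anchored case, omit the indicator and the defect terms. By (b), $U'_l(h(y))^2\le(1+\tau)U_l(y)$. Backward induction with (11) gives

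$$
U'_0(h(y))^2\le(1+\tau)\exp\Big(\kappa t^2l+\frac\kappa{\eta^2}\sum_{k\le l}b(w_k)^2\Big)U_0(y).
$$

To integrate over $y_0$, apply Lemma A.2 with $T(\xi)=(h(\bar y+\sigma_0\xi)-\bar y)/\sigma_0$. This costs a factor $e^{4\tau^2/\sigma_0^2+6d\tau^2}$, whose product with $1+\tau$ is at most $C_0$. ∎

## Appendix B: Proof of Theorem III.1

Apply Lemma III.1 from the nearest training problem to $x$, and use (3). This proves (6).

Let $L=\infty$. For any $q>\rho e^{\kappa t^2}$, (6) gives $\mathbb E_x\sum_lq^{-l/2}\sqrt{g_l}<\infty$. Hence $g_l=o(q^l)$ almost surely, which proves the rate. By (10),

$$
\|y_l-y_{l-1}\|\le Cg_{l-1}+\sigma(g_{l-1}+s\rho^{l-1})\|\xi_l\|.
$$

Almost surely $\|\xi_l\|\le l$ for all large $l$, so the increments are summable. The limit is stationary because $\nabla f$ is continuous. ∎

## Appendix C: Proof of Theorem III.2

We show that the defects decay, that the trajectory keeps approaching the solution, and that the late layers eventually capture it. Constants may now depend on $S$, $W$, and all fixed data, but never on the layer index. We write $C_m$ for constants that also depend on a block length $m$. Let $e_l=y_l-y^*(x)$. By (8) and Assumption III.1,

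$$
\gamma\min\{1,\|e_l\|\}\le g_l\le B\|e_l\|. \tag{12}
$$

**Step 1: The sample detects every defect.** We claim that for almost every sample, each $w\in\mathbb R^p$ with $\beta(x_i,w)=0$ for all $i\le p+1$ satisfies $\beta(\cdot,w)\equiv0$. This is a dimension count due to Sontag (see [18]), and we include the argument.

Let $F=\|\beta\|^2$. Suppose $F(\cdot,w)\not\equiv0$ vanishes at $x_1,\dots,x_{p+1}$. Since $\mathcal U$ is connected, it vanishes to finite order at each point. Hence there are multi-indices $\alpha_i$ with

$$
\partial_x^{\alpha_i}F(x_i,w)=0,\qquad\nabla_x\partial_x^{\alpha_i}F(x_i,w)\neq0,\qquad i\le p+1.
$$

For fixed $(\alpha_i)$, these equations have independent gradients, because only the $i$th involves $x_i$. They define a manifold of dimension $n(p+1)-1$ in the variables $(x_1,\dots,x_{p+1},w)$. Its projection to $\mathcal U^{p+1}$ is Lebesgue-null. There are countably many choices of $(\alpha_i)$, which proves the claim. Fix a sample with this property and a feasible $W$.

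**Step 2: The defects decay exponentially.** Consider a training problem $x_i$. By (3) and Markov's inequality, the event that $g_{l-1},g_l\le4NG\rho^{l-1}$ and $\|\xi_l\|\le4\sqrt d$ has probability at least $1/4$. From (2),

$$
\|\beta(x_i,w_l)\|\le\|e_l\|+(1+B)\|e_{l-1}\|+\sigma(g_{l-1}+s\rho^{l-1})\|\xi_l\|.
$$

The left side is deterministic. Evaluating the right side on that event and using (12) gives

$$
\|\beta(x_i,w_l)\|\le C\rho^l. \tag{13}
$$

We use Łojasiewicz's inequality [19]: if $\Psi$ is real analytic on $\mathbb R^p$ with nonempty zero set $\mathcal W_0$, then on each compact set $\operatorname{dist}(w,\mathcal W_0)\le C|\Psi(w)|^\theta$ for some $C,\theta>0$.

Take $\Psi(w)=\sum_{i\le p+1}\|\beta(x_i,w)\|^2$. By (13), its zero set contains the limit points of $(w_l)$, so it is nonempty. The function $b(w)=\sup_{x\in\mathcal X}\|\beta(x,w)\|$ is locally Lipschitz on $\mathbb R^p$, and it vanishes on $\mathcal W_0$ by Step 1. Therefore

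$$
b(w_l)\le Cq^l\qquad\text{for some } q\in[\rho,1). \tag{14}
$$

**Step 3: Recurrence.** Let $\|x-x_i\|\le r$. By (3), (5), and (14), for each $\eta>0$,

$$
\eta\,\mathbb P_x\Big(\min_{k\le l}g_k\ge\eta\Big)^2\le C_0NG\,e^{C/\eta^2}e^{-\epsilon l/2}\longrightarrow0 .
$$

Thus $\inf_kg_k=0$ almost surely. Each $y_k$ has a density, so each $g_k$ is almost surely positive. By (12),

$$
\liminf_{k\to\infty}\|e_k\|=0\qquad\text{a.s.} \tag{15}
$$

**Step 4: Linearization over a block.** On any problem $x$, put $H=\nabla^2f(y^*(x);x)$, $A_l=\mathrm D\phi(y^*(x);x,w_l)$, and $\beta_l=\beta(x,w_l)$. Start at layer $k$ from $e_k=\bar e_k=z_k=e$, and use the noise of (2) to run

$$
\begin{aligned}
\bar e_l&=\beta_l+A_l\bar e_{l-1}+\sigma(\|H\bar e_{l-1}\|+s\rho^{l-1})\xi_l,\\
z_l&=A_lz_{l-1}+\sigma\|Hz_{l-1}\|\xi_l .
\end{aligned}
$$

The Taylor remainders of $\phi$ and $\nabla f$ at $y^*(x)+u$ are at most $B\|u\|^2$. With $\Xi_l=C(1+\|\xi_l\|)$, this gives

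$$
\begin{aligned}
\|e_l\|&\le\Xi_l\,(\|e_{l-1}\|+\|\beta_l\|+\rho^{l-1}),\\
\|e_l-\bar e_l\|&\le\Xi_l\,(\|e_{l-1}-\bar e_{l-1}\|+\|e_{l-1}\|^2),\\
\|\bar e_l-z_l\|&\le\Xi_l\,(\|\bar e_{l-1}-z_{l-1}\|+\|\beta_l\|+\rho^{l-1}).
\end{aligned} \tag{16}
$$

Let $\Delta=\rho^k+\max_{k<l\le k+m}\|\beta_l\|$. All moments of $\Xi_l$ are finite, so iterating (16) over $m$ layers yields

$$
\mathbb E\|e_{k+m}\|^2+\mathbb E\|e_{k+m}-\bar e_{k+m}\|\le C_m(\|e\|+\Delta)^2,\qquad \mathbb E\|\bar e_{k+m}-z_{k+m}\|\le C_m\Delta. \tag{17}
$$

**Step 5: Contraction from every state on a training problem.** Let $\Gamma=4NG/(\mu\sigma s)$. We claim that on problem $x_i$, for every $m$ and all sufficiently large $k$,

$$
\mathbb E\big[\|z_{k+m}\|\,\big|\,z_k=u\big]\le\Gamma\rho^m\|u\|\qquad\text{for all }u. \tag{18}
$$

By (3), $\mathbb E_{x_i}[\rho^{-k}g_k+\rho^{-k-m}g_{k+m}]\le2NG$. Hence some state $e$ at layer $k$ satisfies both $g_k\le2NG\rho^k$ and $\mathbb E[g_{k+m}\mid e_k=e]\le2NG\rho^{k+m}$. For large $k$, (12) and (13) give $\|e\|+\Delta\le C\rho^k$. Also,

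$$
\mu\|e_{k+m}\|\le\|He_{k+m}\|\le g_{k+m}+B\|e_{k+m}\|^2 .
$$

Starting from this $e$, (17) therefore gives, for large $k$,

$$
\mu\,\mathbb E\|\bar e_{k+m}\|\le2NG\rho^{k+m}+C_m\rho^{2k}\le3NG\rho^{k+m}. \tag{19}
$$

We pass from this one state to all states by convexity. Define

$$
V_l(u)=\mathbb E[\|z_{k+m}\|\mid z_l=u],\qquad \bar V_l(u)=\mathbb E[\|\bar e_{k+m}\|\mid\bar e_l=u].
$$

If $V$ is a seminorm, then $(c,a)\mapsto\mathbb EV(c+a\xi)$ is jointly convex and even in $a$, hence nondecreasing in $a\ge0$. Backward induction shows that every $V_l$ is a seminorm.

Next, $\bar V_l(u)+\bar V_l(u')\ge V_l(u-u')$ for all $u,u'$. At $l=k+m$ this is the triangle inequality. Suppose it holds at $l$, and let $a,a'$ be the noise amplitudes of $\bar e_l$ from the states $u,u'$. Coupling the two noises as $\xi$ and $-\xi$ gives

$$
\bar V_{l-1}(u)+\bar V_{l-1}(u')\ge\mathbb EV_l\big(A_l(u-u')+(a+a')\xi\big)\ge V_{l-1}(u-u'), \tag{20}
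$$

because $a+a'\ge\sigma\|H(u-u')\|$. This completes the induction.

Use the first inequality of (20) with $l=k+1$ and $u=u'=e$. For every unit vector $\hat u$,

$$
\bar V_k(e)\ge\sigma s\rho^k\,\mathbb EV_{k+1}(\xi)\ge\sigma s\rho^k\sqrt{2/\pi}\;V_{k+1}(\hat u).
$$

The last step is Jensen's inequality conditioned on $\langle\xi,\hat u\rangle$. Combining this with (19) gives $V_{k+1}(\hat u)\le\Gamma\rho^m\le\Gamma\rho^{m-1}$. Renaming $(k+1,m-1)$ as $(k,m)$ proves (18).

**Step 6: Contraction on the new problem.** Let $t=\|x-x_i\|\le r$ and $\tau=Kt$. By (9), the matrices $A_l$ and $H$ of the two problems differ in norm by at most $3B^2t/\mu\le\tau\mu$. The two $z$-recursions have the form (2), with $\|H\cdot\|$ in place of $g$ and with $s=0$. They satisfy (a)–(c) of Lemma A.1 with $h=\mathrm{id}$ and $b=0$.

The proof of (11) used only these facts. Apply it $m$ times, starting from $U=\|\cdot\|$ and $U'=\|\cdot\|^{1/2}$. By (18), on problem $x$ and for large $k$,

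$$
\big(\mathbb E[\|z_{k+m}\|^{1/2}\mid z_k=u]\big)^2\le\Gamma e^{-\epsilon m/2}\|u\|.
$$

Since $\Gamma$ does not depend on $m$, we can fix $m$ with $\Gamma e^{-\epsilon m/2}\le1/16$. By (14), (17), and subadditivity and concavity of the square root,

$$
\mathbb E_x[\|e_{k+m}\|^{1/2}\mid e_k=e]\le\tfrac14\|e\|^{1/2}+C\|e\|+Cq^{k/2}.
$$

Hence there are $\eta_0>0$ and $k_0$ such that

$$
\mathbb E_x[\|e_{k+m}\|^{1/2}\mid e_k=e]\le\tfrac12\|e\|^{1/2}+Cq^{k/2}\qquad\text{for }\|e\|\le\eta_0,\ k\ge k_0. \tag{21}
$$

**Step 7: Capture.** Start from such $e$ and $k$, and put

$$
X_j=\|e_{k+jm}\|^{1/2}\,\mathbf 1\{\|e_{k+j'm}\|\le\eta_0\text{ for all }0\le j'<j\}.
$$

By (21), $\mathbb EX_{j+1}\le\frac12\mathbb EX_j+Cq^{(k+jm)/2}$. Fix $\nu$ with $\max\{1/2,q^{m/2}\}<\nu<1$. Then

$$
\mathbb E\sum_{j\ge0}\nu^{-j}X_j\le C\big(\|e\|^{1/2}+q^{k/2}\big). \tag{22}
$$

If the sequence $(e_{k+jm})_j$ ever leaves the ball of radius $\eta_0$, then some $X_j$ exceeds $\sqrt{\eta_0}$. By (22), this has probability at most $C(\|e\|^{1/2}+q^{k/2})$.

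If it never leaves, (22) gives $\|e_{k+jm}\|=o(\nu^{2j})$ almost surely. The first line of (16), together with $\|\xi_l\|\le l$ for large $l$, controls the layers within each block. It yields $\limsup_l\|e_l\|^{1/l}\le\bar q:=\nu^{2/m}$.

Finally, for each large integer $j$, the first $k\ge j$ with $\|e_k\|\le1/j$ is almost surely finite by (15). By the Markov property at that time, the stated rate fails with probability at most $C(j^{-1/2}+q^{j/2})$. Letting $j\to\infty$ proves the theorem. ∎

## Appendix D: Proofs of Corollaries III.1 and III.2

Some cell of positive mass contains no training point with probability at most $Je^{-N\pi_0}\le\delta$. Outside this event, every point of $\operatorname{supp}D$ is within $r/2$ of $S$, since it lies in the closure of a cell of positive mass. The relevant theorem then gives convergence on every $x\in\mathcal X$ within $r/2$ of $\operatorname{supp}D$. Equation (7) follows by dominated convergence, because $\min_{k\le l}g_k\le g_0$ and $g_0$ is integrable.

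For any coupling $(x,x')$ of $D$ and $D'$, we have $\operatorname{dist}(x',\operatorname{supp}D)\le\|x-x'\|$ almost surely. Markov's inequality bounds the $D'$-mass of the remaining problems by $(2\mathsf d_k(D,D')/r)^k$. This proves Corollary III.2.

For the last claim of Corollary III.1, let $u=(J+\ln(1/\delta))/N$. There are at most $2^J$ unions of cells, and each union of mass greater than $u$ is missed by $S$ with probability at most $e^{-Nu}$. With probability at least $1-\delta$, the empty cells therefore have total mass at most $u$. ∎

## Appendix E: Proof of Theorem III.3

We combine the change of measure with Occam's argument [20]. Put $\varrho=\sigma\sqrt\epsilon/(5B)$, and let two networks satisfy $\sup_l\|w_l-w'_l\|\le\varrho$. From a common state, their next states are Gaussian with the same amplitude $a\ge\sigma g$. The means are at most $B\varrho g$ apart, and the two states coincide if $a=0$.

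Lemma A.2, applied to a translation, costs $e^{4B^2\varrho^2/\sigma^2}\le e^{\epsilon/6}$ per layer. Backward induction as in Appendix A gives, for every $x$ and every measurable $U\ge0$,

$$
\big(\mathbb E^{W'}_xU(y_l)\big)^2\le e^{\epsilon l/6}\,\mathbb E_x^{W}\big[U(y_l)^2\big]. \tag{23}
$$

The same holds with $W$ and $W'$ exchanged.

Fix a $\varrho$-net of $\mathcal W$ with at most $(1+2R/\varrho)^p=e^{p\Lambda}$ points. It yields a net of at most $e^{\bar p\Lambda}$ networks $W'$. For each of them, define the sample-independent set

$$
\mathcal G(W')=\Big\{x:\ \big(\mathbb E^{W'}_x\sqrt{g_l/M}\big)^2\le Ne^{-5\epsilon l/6}\ \text{ for all }l\le L\Big\}.
$$

By a union bound, with probability at least $1-\delta$, every such set that contains $S$ has a complement of mass at most $(\bar p\Lambda+\ln(1/\delta))/N$.

Let $W$ be feasible and let $W'$ be a net point within distance $\varrho$. By (3), (23), and $G\le M$, we have $S\subset\mathcal G(W')$. For $x\in\mathcal G(W')$, the reverse direction of (23) and $g_l\le M$ give

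$$
\mathbb E^W_x\frac{g_l}M\le\mathbb E^W_x\Big(\frac{g_l}M\Big)^{1/4}\le\Big(e^{\epsilon l/6}\,N^{1/2}e^{-5\epsilon l/12}\Big)^{1/2}=N^{1/4}e^{-\epsilon l/8}.\qquad∎
$$
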